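# Undecidable convergence and boundedness of a one-step smoothing inexact Newton method for monotone cubic complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a complementarity problem with a $P_0$ function, the smoothing inexact Newton method of Wu and Zhao has bounded iterates if the solution set is nonempty and bounded, and convergent iterates if a nonsingularity condition also holds. We show that neither hypothesis can be replaced by a decidable necessary and sufficient condition. For each rational value of the parameter $\gamma$ and each sufficiently small rational initial smoothing parameter, we construct two monotone cubic maps with rational coefficients. For the first, the solution set is a segment, and convergence from a given rational starting point is undecidable. For the second, it is a ray, and boundedness is undecidable. Both results hold among runs in which every step is full and the residual tends to zero Q-quadratically.

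*Key words and phrases:* Nonlinear complementarity, smoothing Newton method, nonisolated solutions, undecidability.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
We denote its solution set by $S$. Our maps will be monotone, that is, $(x-x')^T(F(x)-F(x'))\ge0$ for all $x,x'$. In particular, they are $P_0$ functions.

One-step smoothing Newton methods for (1) go back to Qi, Sun and Zhou [2]. Wu and Zhao [1] introduced a version in which the smoothing term, the regularization and the error in the Newton equation all have order $\mu^2$, where $\mu$ is the smoothing parameter. For $P_0$ functions they showed that the iterates are bounded if $S$ is nonempty and bounded [1, Theorem 4]. If, in addition, the generalized Jacobian is nonsingular at an accumulation point, the iterates converge superlinearly [1, Theorem 5]. Other smoothing methods need less on monotone problems. The method of Huang [3] needs only $S\ne\emptyset$ for global convergence. For linear problems, the method of Huang, Qi and Sun [4] converges if it has a strictly complementary accumulation point. One may therefore ask for the exact conditions under which the method of [1] has bounded or convergent iterates.

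We prove that no such conditions are decidable. Given a rational $\gamma$ and a sufficiently small rational initial value $\mu_0$, we construct two monotone cubic problems on which the method runs a fixed program with undecidable halting problem. The input is encoded in the starting point. While the program runs, the iterates jump between two separated parts of $S$, and their distance to $S$ decreases quadratically. If the program halts, the iterates converge in the first problem and tend to infinity in the second.

Nonconvergent trajectories in smooth convex optimization were constructed by Bolte and Pauwels [5]. Convergence of the classical Newton iteration is undecidable in the real number model [6], a statement about real inputs and runs that may fail to approach any root. Recent undecidability theorems in the Turing model concern stability of polynomial vector fields [7, 8] and positivity for polynomial maps [9]. In those problems the dynamical system may be chosen freely. Here it is a prescribed method applied to a monotone problem, and every run we construct solves that problem to any accuracy.

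Our program uses Conway's fraction games [10] and Minsky's two-counter arithmetic [11]. Correcting errors by a contracting function is a standard idea, see [12]. The new ingredients are the realization of the program in the direction of the vanishing Newton error, and a switch that turns its output into motion along $S$. The switch relies on the $\mu^2$ regularization of [1]. Linearizing $\mu^2$ over a step from $\mu$ to almost zero gives almost $-\mu^2$, so this regularization pushes the iterates outward.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_i$ is a coordinate vector, $e=(1,\dots,1)^T$, and $\xi_I$ is the subvector of $\xi$ indexed by $I$. All arithmetic is exact.

## 2 The smoothing function and the algorithm

The smoothing function of [1] is $\phi(\mu,a,b)=a+b-R$, where
$$R=\sqrt{[a-\mu^2(a-b)]^2+[b+\mu^2(a-b)]^2+\mu^2}.$$
For $z=(\mu,x)$, put $\Phi_i(z)=\phi(\mu,x_i,F_i(x))$ and $H(z)=(\mu,\Phi(z))$. Given $\gamma,\mu_0,\sigma,\delta\in(0,1)$, define
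$$\rho(z)=\frac{\gamma^2}{2}\|H(z)\|^2\max\{\min\{1,\|H(z)\|\},\mu_0\},\qquad c=\frac{\gamma}{2\sqrt n},\qquad \kappa=\frac{\gamma^2\mu_0}{2}.$$
Thus $\rho(z)=\kappa\|H(z)\|^2$ when $\|H(z)\|\le\mu_0$. Since we study the infinite sequence of iterates, we omit the stopping test.

**Algorithm 2.1** [1, Algorithm 3.1]

**Step 0** Take $z^0=(\mu_0,x^0)$ with $\gamma\|H(z^0)\|<\mu_0$. We call such an $x^0$ *admissible*. Set $k=0$.

**Step 1** Solve
$$H(z^k)+H'(z^k)\Delta z^k=(\rho(z^k),\,c\mu_k^2e). \tag{2}$$

**Step 2** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\alpha\Delta z^k)\|\le[1-\sigma(1-\gamma)\alpha]\,\|H(z^k)\|.$$
Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one and go to Step 1.

For a $P_0$ function and $0<\mu<1$, the matrix $H'(z)$ is nonsingular [1, Lemma 6]. The full step is accepted whenever it reduces $\|H\|$ by the factor $\gamma$, because $\gamma\le1-\sigma(1-\gamma)$.

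A superscript $+$ denotes a value after a full step. The first row of (2) gives $\mu^+=\rho:=\rho(z)$. For the row belonging to $\Phi_i$, write
$$a=x_i,\qquad b=F_i(x),\qquad a^+=x_i^+,\qquad \hat b=F_i(x)+F_i'(x)\Delta x.$$

**Lemma 1.** *Let $0<\mu<1$ and $a>0$.*

(i) *If $|b|\le a$, then $|\phi(\mu,a,b)-b|\le(b^2+\mu^2)/a+8\mu^2a$.*

(ii) *If $\nu=\max\{\mu^2,\mu^2/a^2,|b|/a,\rho/\mu\}$ is small enough, the row reads $\hat b=\mu^2(A-wa^+)$, where, with absolute constants,*
$$A=\Big(2a+c+\frac{\rho}{\mu a}\Big)(1+O(\nu)),\qquad w=\Big(1+\frac{1+b^2/\mu^2}{2a^2}\Big)(1+O(\nu)).$$

(iii) *If $(\mu,\rho,a-1,b,a^+-1)$ is near the origin, the row reads*
$$\hat b=(c+\tfrac12)\mu^2-\mu\rho-\tfrac12b^2+\Theta(\mu,\rho,a-1,b,a^+-1).$$
*Here $\Theta$ is analytic, has no terms of degree less than three, and is the same for all rows.*

*Proof.* Put $\theta=2\mu^2(1-\mu^2)$. Then $R^2=a^2+b^2-\theta(a-b)^2+\mu^2$, and (i) follows from $\phi-b=(a^2-R^2)/(a+R)$.

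Differentiation gives
$$a\phi_a+b\phi_b=\phi+\frac{\mu^2}{R},\qquad \phi_\mu=\frac{\mu[2(1-2\mu^2)(a-b)^2-1]}{R}.$$
Hence the row is equivalent to
$$\phi_aa^++\phi_b\hat b=c\mu^2+\frac{\mu\rho+2(1-2\mu^2)(a-b)^2\mu(\mu-\rho)}{R}, \tag{3}$$
where
$$\phi_a=\frac{b^2+\mu^2+\theta(a^2-b^2)-\theta^2(a-b)^2}{R\,[R+a-\theta(a-b)]},\qquad \phi_b=1-\frac{b+\theta(a-b)}{R}.$$
In case (ii) we have $R=a(1+O(\nu))$ and $\phi_b=1+O(\nu)$. The numerator of $\phi_a$ is $(b^2+\mu^2+2\mu^2a^2)(1+O(\nu))$. Dividing (3) by $\phi_b$ proves (ii).

In case (iii) all these functions are analytic, and $\phi_b=1$ at the origin. Up to terms of degree three, $\phi_a=(b^2+3\mu^2)/2$ and the right side of (3) is $(c+2)\mu^2-\mu\rho$. This proves (iii). ∎

## 3 A quadratic map and its properties

In this section we construct a quadratic map that runs a program in spite of small errors. We use the following theorem of Conway.

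**Lemma 2.** [10] *There is a finite list of positive rationals with the following property. Starting from a positive integer $N$, repeatedly multiply the current integer by the first member of the list that gives an integer product, and stop if there is none. The set $\mathcal K$ of those $N$ for which this process stops is undecidable.*

Multiply all the fractions by one large prime that divides none of their denominators. This changes no integrality test, so we may assume that all fractions are at least $2$. If $p$ is a common denominator, the fraction applied to an integer depends only on its residue modulo $p$.

We carry out the process on a machine with two nonnegative integer counters and finitely many states, one of which is called halt. Every other state $q$ names one counter as the *source* and the other as the *target*. A step in state $q$ adds an integer $\ell(q)\ge1$ to the target, and then does the following.

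- If the source is positive, it is decreased by one. The next state $q'$ has the same source.
- If the source is zero, it stays zero and the current *pass* ends. The next state $q''$ is halt or has the other counter as its source.

In state halt the machine stays there and adds $\ell(\mathrm{halt})=1$ to both counters.

To multiply $N$ by $f$, begin a pass with source $N-1$ and target $0$. At its $t$-th step add $\lfloor tf\rfloor-\lfloor(t-1)f\rfloor$, less one if $t=1$. The pass has $N$ steps and ends with source $0$ and target $fN-1$. The state records the choice of source, the fraction $f$, whether $t=1$, and the residues modulo $p$ of $t$ and of the target. These data determine the increments and the next fraction.

On input $N$, the counters start at $(N-1,0)$ and the initial state depends on $N\bmod p$. The machine reaches halt exactly when $N\in\mathcal K$. Let $q_j$ and $m_1^j,m_2^j$ be the state and counters after $j$ steps, and put $Z_i^j=8^{-m_i^j}$.

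For $\epsilon\in(0,1)$, choose a rational polynomial $\chi$ with
$$|\chi(t)|\le\epsilon t^2,\qquad |\chi(1+t)-1|\le\epsilon t^2\qquad(|t|\le\tfrac14).$$
A sufficiently high iterate of $3t^2-2t^3$ will do. Indeed, this cubic commutes with $t\mapsto1-t$, and $|3t^2-2t^3|\le\frac72t^2\le\frac78|t|$ for $|t|\le\frac14$.

In the variables $X=(\zeta_1,\zeta_2,s)$, where $s=(s_q)_q$, define a polynomial map $T$ by
$$T_{\zeta_i}(X)=\sum_q\chi(s_q)U_{qi}(\zeta_i),\qquad T_s(X)=\sum_q\chi(s_q)V_q.$$
If $i$ is the source of $q$, we put
$$U_{qi}(\zeta)=8\zeta(1-\chi(\zeta))+\chi(\zeta),\qquad V_q=(1-\chi(\zeta_i))e_{q'}+\chi(\zeta_i)e_{q''}.$$
In the remaining cases $U_{qi}(\zeta)=8^{-\ell(q)}\zeta$ and $V_{\rm halt}=e_{\rm halt}$. Note that $\zeta_1$ divides $T_{\zeta_1}$. Let $\bar X(N)=(8^{1-N},1,e_{q_0})$.

**Lemma 3.** *There are $\epsilon,\eta_0\in(0,1)$, independent of $N$, with the following property. Suppose that a finite sequence satisfies $X^0=\bar X(N)+r^0$ and $X^j=T(X^{j-1})+r^j$, where*
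$$\|r^j\|_\infty\le\eta_0^{j+1},\qquad |r^j_{\zeta_1}|\le8^{-N}\eta_0^{j+1}.$$
*Then $E_j=\|s^j-e_{q_j}\|_\infty$ and $D_i^j=|\zeta_i^j/Z_i^j-1|$ are all at most $10^{-5}$.*

*Proof.* Let $\bar\ell=\max_q\ell(q)$ and $\eta_0=\epsilon8^{-\bar\ell}/2$. We have $Z_1^j\ge8^{-N-\bar\ell j}$ and $Z_2^j\ge8^{-\bar\ell j}$. Hence $|r^j_{\zeta_i}|\le\epsilon2^{-j}Z_i^j$ and $\|r^j\|_\infty\le\epsilon2^{-j}$. In particular $E_0,D_i^0\le\epsilon$.

Suppose that all the $E$'s and $D$'s are at most $1/4$ up to time $j$. With constants depending only on the machine,
$$\chi(s_q^j)=\mathbf 1_{q=q_j}+O(\epsilon E_j),\qquad \chi(\zeta_i^j)=\mathbf 1_{m_i^j=0}+O(\epsilon(Z_i^j)^2),\qquad U_{qi}(\zeta_i^j)=O(Z_i^j).$$
Let $g_j=Z_i^j$ if $i$ is the source of $q_j$, and $g_j=0$ if $q_j=\mathrm{halt}$. Substitution in $T$ gives, for some $C\ge1$,
$$E_{j+1}\le C\epsilon(E_j+g_j+2^{-j}),\qquad D_i^{j+1}\le D_i^j+C\epsilon(E_j+g_j+2^{-j}). \tag{4}$$
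If this step ends a pass with source $i$, then $U_{q_ji}(\zeta_i^j)=1+O(\epsilon)$. In that case $D_i^{j+1}\le C\epsilon$, and we say that counter $i$ is *reset*.

Consider the steps since the last reset of counter $i$, or since time $0$ if there has been none. They meet at most two passes, and the $g_j$ of one pass have sum at most $8/7$. So $\sum(g_j+2^{-j})\le5$ over these steps. If $C\epsilon\le1/2$, summing the first inequality in (4) gives $\sum E_j\le6$ over the same steps. Therefore $D_i^{j+1}\le12C\epsilon$ and $E_{j+1}\le3C\epsilon$. Choosing $12C\epsilon\le10^{-5}$ closes the induction. ∎

Fix this $T$, and let $L\ge2$ bound its degree. We now lower the degree to two. For $1\le l\le L$, introduce a *layer* of variables $\xi_{l,\mathfrak m}$, one for each monomial $\mathfrak m$ in $X$ with $1\le\deg\mathfrak m\le l$. Define a map $G$ as follows.

- If $\deg\mathfrak m\le l<L$, put $G_{l+1,\mathfrak m}=\xi_{l,\mathfrak m}$.
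- If $\deg\mathfrak m=l+1\le L$, fix a nontrivial factorization $\mathfrak m=\mathfrak m'\mathfrak m''$ and put $G_{l+1,\mathfrak m}=\xi_{l,\mathfrak m'}\xi_{l,\mathfrak m''}$.
- The first layer of $G$ is $T$, written as an affine function of layer $L$.

Add a clock variable $\xi_{\rm cl}$ with $G_{\rm cl}=1-\xi_{\rm cl}$ and a start variable $\xi_{\rm st}$ with $G_{\rm st}=0$. Add idle variables with $G_i=0$ until the number of variables is $n-6$ for a perfect square $n$. Number the variables $7,\dots,n$.

Write $\xi_{\rm halt}$ for the first-layer variable belonging to $s_{\rm halt}$. Let $I$ index the variables $\xi_{l,\mathfrak m}$ for which $\zeta_1$ divides $\mathfrak m$. By construction,
$$\text{for } i\in I,\text{ every monomial of }G_i\text{ contains a variable indexed by }I. \tag{5}$$
Let $\bar\xi(N)$ have the entries $\mathfrak m(\bar X(N))$ in the layers, $\bar\xi_{\rm st}=1$, and zeros elsewhere. Put
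$$k_N=\inf\{k\ge0:q_{\lceil k/L\rceil}=\mathrm{halt}\}.$$
This number is finite exactly when $N\in\mathcal K$, and it is at least the running time of the machine.

**Lemma 4.** *Let $M=2^{L+4}$. There is $\eta\in(0,1)$, independent of $N$, with the following property. Suppose that a finite sequence satisfies $\xi^0=\bar\xi(N)+r^0$ and $\xi^k=G(\xi^{k-1})+r^k$, where*
$$\|r^k\|_\infty\le\eta^{k+1},\qquad \|r_I^k\|_\infty\le8^{-N}\eta^{k+1}. \tag{6}$$
*Then $\|\xi^k\|_\infty\le M$, $\|\xi_I^k\|_\infty\le M8^{k-N}$, and*
$$|\xi^k_{\rm cl}-\mathbf 1_{k\text{ odd}}|\le10^{-5},\qquad |\xi^k_{\rm halt}-\mathbf 1_{k\ge k_N}|\le10^{-5}.$$

*Proof.* For small $\eta$ the claims are clear at $k=0$, and for the clock, start and idle variables at all times. Put $\xi^k=\bar\xi(N)$ and $r^k=0$ for $k<0$. The recursions for layers $2,\dots,L$ then hold at nonpositive times too. Let $X^k$ be the first layer of $\xi^k$.

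Assume the bounds before time $k\ge1$, and put $j=\lceil k/L\rceil$. The errors $r^{k-L+1},\dots,r^k$ are at most $\eta^j$, and their $I$-components are at most $8^{-N}\eta^j$. Following them through the layers gives
$$\xi^k_{l,\mathfrak m}=\mathfrak m(X^{k-l+1})+O(\eta^j),\qquad X^k=T(X^{k-L})+O(\eta^j),$$
with constants depending only on $G$. By (5) and the earlier bounds on $\xi_I$, the remainders in the $I$-components are $O(8^{k-N}\eta^j)$.

Since $k\le jL$ and $j\ge1$, one small choice of $\eta$ makes these remainders at most $\eta_0^{j+1}$ and $8^{-N}\eta_0^{j+1}$, respectively, for all $k$. So Lemma 3 applies to $X^{k-jL},\dots,X^{k-L},X^k$. It gives the estimate for $\xi^k_{\rm halt}$, together with $\|X^k\|_\infty\le2$ and $|X^k_{\zeta_1}|\le2\cdot8^{1-N+k}$. The formula for $\xi^k_{l,\mathfrak m}$ then gives the two norm bounds. ∎

## 4 The two examples

Let $\gamma,\mu_0\in(0,1)$ be rational. Then $c$ is rational, since $n$ is a square. Put $P=10^4$ and fix a rational $\omega>0$, independent of $\mu_0$, with
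$$\sqrt n(M+1)\omega\le10^{-3},\qquad \gamma(1+2\omega)<1. \tag{7}$$
Each example is specified by a polynomial $\pi$ and vectors $d,x^*\in\mathbb R^n$. For $i\ge5$ we take $d_i=0$ and $x_i^*=1$. The other data are as follows.

| | $(d_1,\dots,d_4)$ | $(x_1^*,\dots,x_4^*)$ | $\pi(\xi)$ |
|---|---|---|---|
| Example 1 | $(1,1,1,-1)$ | $P(0,0,8,4)$ | $\xi_{\rm cl}+\xi_{\rm halt}-\xi_{\rm cl}\xi_{\rm halt}$ |
| Example 2 | $(1,1,1,1)$ | $P(0,0,2,2)$ | $\xi_{\rm cl}(1-\xi_{\rm halt})$ |

In both cases $\|d\|^2=4$ and $d^Tx^*=4P$. Write each $x\in\mathbb R^n$ as
$$x=x^*+Pu\,d+v,\qquad u\in\mathbb R,\quad v\perp d,$$
and put
$$h=v_6-v_5,\qquad \xi_i=\frac{v_i-v_5}{\omega h}\quad(i\ge7).$$
Along our runs, $u$ is the position on $S$, $h$ measures the size of the error $v$, and $\xi$ describes its direction.

One more vector is needed for the first iteration. Let $\bar a=x^*+d/4$ and
$$y_i=2\bar a_i+c-\Big(1+\frac1{2\bar a_i^2}\Big)(x_i^*+\tau d_i), \tag{8}$$
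where the rational number $\tau$ is determined by $d^Ty=0$. Note that $y_i=c+\frac12$ for all $i\ge5$. Define
$$Q(v)=\frac12\sum_{i\ge5}v_i^2e_i+h^2\Big[e_6+\omega\sum_{i\ge7}G_i(\xi)e_i+20P\kappa\,\pi(\xi)(e_1-e_2)-\omega^{-2}\xi_{\rm st}^2\,y\Big].$$
The bracket has degree at most two in $\xi$. So $Q$ is a homogeneous quadratic polynomial map from $d^\perp$ to itself. Choose an integer $C_0\ge1$ with $\|Q'(v)\|\le C_0\|v\|$ for all $\kappa\in(0,1)$, put $\Lambda=C_0^2/2$, and set
$$F(x)=(1+\Lambda\|v\|^2)v+Q(v). \tag{9}$$

**Lemma 5.** *The map $F$ is a monotone cubic polynomial map with rational coefficients. Its solution set consists of the points $x^*+Pu\,d$, with $0\le u\le4$ in Example 1 and $u\ge0$ in Example 2.*

*Proof.* On $d^\perp$, the symmetric part of the derivative of (9) has eigenvalues at least $1-C_0\|v\|+\Lambda\|v\|^2\ge\frac12$. Since $F$ takes values in $d^\perp$,
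$$(x-x')^T(F(x)-F(x'))\ge\tfrac12\|v-v'\|^2.$$
We have $F(x^*)=0$ and $x^*\ge0$. For a solution $x$ this gives $\frac12\|v\|^2\le-F(x)^Tx^*\le0$, so $v=0$. Conversely, every $x\ge0$ with $v=0$ is a solution. ∎

The rational starting point for input $N$ is
$$\bar x(N)=x^*+\tfrac14d+\omega\mu_0\Big(e_6+\omega\sum_{i\ge7}\bar\xi_i(N)e_i\Big).$$

## 5 Convergence analysis

In this section $\gamma$ is fixed and $\mu_0$ is sufficiently small. Constants in $O(\cdot)$ depend only on $\gamma$ and the choices fixed above, and not on $\mu_0$. The notation $o(\cdot)$ refers to $\mu_0\to0$. All estimates are uniform in $N$, in the iteration number and in the point considered.

The state of the switch at $z=(\mu,x)$ is measured by
$$B=\frac{2+(F_1(x)^2+F_2(x)^2)/\mu^2}{8P^2}.$$
We say that $z$ is *on* if $80\le B\le120$, and *off* if $B\le10^{-6}$. We will show that every iterate satisfies the following conditions.

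(C1) $0<h\le\mu_0$, $\ 0<\mu\le2h/\omega$, $\ \|\xi\|_\infty\le M$, and $|v_i|\le\omega h$ for $i\le5$.

(C2) $200h^{1/4}\le u\le h^{-1/4}$, and $u\le2$ in Example 1.

(C3) $\rho(z)\le3h\mu$, $\ |F_3(x)|\le\mu$, $\ |F_4(x)|\le\mu$, and $B\le120$.

By (7), condition (C1) gives $\|v-he_6\|\le10^{-3}h$, and hence $F(x)=v+O(h^2)$. If (C2) also holds, every $x_i$ lies between $h^{1/4}$ and $O(h^{-1/4})$. Lemma 1(i) then gives $\Phi(z)=v+o(h)$. Thus (C1) and (C2) imply
$$0.998\,h\le\|\Phi(z)\|\le1.002\,h. \tag{10}$$

**Lemma 6.** *Suppose that $z$ satisfies (C1)–(C3). Then the full step has $v^+=O(h^2)$, and the following hold.*

(i) *For some $\vartheta\in[0.99,1.01]$,*
$$u^+=\vartheta\,\frac{2u+1}{1+B/u^2}. \tag{11}$$

(ii) *For $i\le5$,*
$$v_i^+=20P\kappa h^2\pi(\xi)(e_1-e_2)_i+O(\mu^2+h^2\xi_{\rm st}^2+h^3). \tag{12}$$

(iii) *$h^+=h^2(1+O(h))$, $\ \xi^+=G(\xi)+O(h)$, and $\xi_I^+=G_I(\xi)+O(h\|\xi_I\|)$.*

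*Proof.* Write $b=F(x)$ and $\hat b=F(x)+F'(x)\Delta x$. Then $d^T\hat b=0$. Differentiating (9) and using $Q'(v)v=2Q(v)$, we obtain
$$v^+=\hat b+Q(v)-Q'(v)v^++\Lambda\big[2\|v\|^2v-\|v\|^2v^+-2(v^Tv^+)v\big]. \tag{13}$$

*The first four rows.* Lemma 1(ii) applies with $\nu=O(h^{3/4})$. We have $x_1,x_2=Pu(1+o(1))$ and $x_3,x_4\ge P$. Therefore
$$A_i=2(x_i^*+Pud_i)+c+o(1),\qquad w_1+w_2=\Big(2+\frac{4B}{u^2}\Big)(1+o(1)),$$
and $|w_i-1|\le2P^{-2}$ for $i=3,4$. Put $W=w_1+\dots+w_4$. The equation $d^T\hat b=0$ gives $u^+=\bar u+O(\|v^+\|)$, where
$$PW\bar u=\sum_{i\le4}d_i(A_i-w_ix_i^*)=4P(2u+1)+E,\qquad |E|\le3. \tag{14}$$
Here we used $x_1^*=x_2^*=0$ and $c\le\frac12$. Hence $\bar u$ has the form (11) with $|\vartheta-1|\le10^{-3}$. By (C2) and (C3), this implies $\bar u\ge h^{1/2}$.

The numbers $Y_i=A_i-w_i(x_i^*+P\bar ud_i)$ are $O(1)$. For $u\le1$ each term is bounded, by (14). For $u\ge1$ we have $w_i=1+O(1/u)$ and $\bar u=2u+O(1)$, so the terms of order $u$ cancel. Since $\mu^2W=O(h^{3/2})$, it follows that
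$$\hat b_i=\mu^2Y_i+O(h^{3/2}\|v^+\|)\qquad(i\le4). \tag{15}$$

*The size of $v^+$.* For $i\ge5$, Lemma 1(ii) gives $\hat b_i=O(h^2)(1+\|v^+\|)$. With (13) and (15), this yields $\|v^+\|\le O(h^2)+O(h)\|v^+\|$. So $v^+=O(h^2)$, and (i) follows.

Equation (13) now gives $v^+=\hat b+Q(v)+O(h^3)$. Together with (15), this proves (12) for $i\le4$. By Lemma 1(iii),
$$v_5^+=(c+\tfrac12)(\mu^2-\omega^{-2}h^2\xi_{\rm st}^2)+O(h^3), \tag{16}$$
which completes (ii).

*The remaining rows.* For any vector $g$, write $\tilde g_i=g_i-g_5$. Thus $\tilde v_6=h$ and $\tilde v_i=\omega h\xi_i$ for $i\ge7$. Since $y_i=y_5$ for $i\ge6$,
$$\tilde Q_i(v)=\tfrac12(v_i+v_5)\tilde v_i+\Gamma_i,\qquad\text{where }\ \Gamma_6=h^2,\quad \Gamma_i=\omega h^2G_i(\xi)\ \ (i\ge7).$$
Let $J$ be either $\{6,\dots,n\}$ or $I$, and put $m=\|\tilde v_J\|$, $m^+=\|\tilde v_J^+\|$. For $i\in J$, the form $\tilde Q_i$ is a sum of products of a linear form with some $\tilde v_j$, $j\in J$. When $J=I$, this follows from (5). Consequently, for $i\in J$,
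$$\Gamma_i=O(hm),\qquad \tilde b_i=\tilde v_i+O(hm),\qquad \tilde Q_i'(v)v^+=O(h^2m+hm^+).$$
Subtract the formula of Lemma 1(iii) for row $5$ from that for row $i$. The gradient of $\Theta$ is $O(h^2)$ between the two arguments, so
$$\hat b_i-\hat b_5=-\tfrac12(v_i+v_5)\tilde v_i+O(h^2(m+m^+)).$$
By (13), $\tilde v_i^+=\Gamma_i+O(h^2m+hm^+)$. It follows first that $m^+=O(hm)$, and then that
$$\tilde v_i^+=\Gamma_i+O(h^2m)\qquad(i\in J).$$
For $J=\{6,\dots,n\}$ we have $m=O(h)$, which gives the first two estimates in (iii). For $J=I$ we have $m=\omega h\|\xi_I\|$ and $G_I(\xi)=O(\|\xi_I\|)$, which gives the third. ∎

At the starting point, the remainder in (12) is too large to control the switch. The vector $y$ was chosen to cancel it.

**Lemma 7.** *Let $\|x^0-\bar x(N)\|\le8^{-N}\mu_0^4$. Then $x^0$ is admissible, $z^0$ satisfies (C1)–(C3), and $\xi^0=\bar\xi(N)+O(8^{-N}\mu_0^3)$. The full step from $z^0$ satisfies*
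$$\kappa\mu_0^2\le\mu^+\le1.01\kappa\mu_0^2,\qquad 0.19\le u^+\le0.21,\qquad \max_{i\le4}|v_i^+|\le\tfrac12\mu^+,\qquad v_5^+=O(\mu_0^3).$$

*Proof.* At $x^0$ we have
$$h=\omega\mu_0+O(8^{-N}\mu_0^4),\qquad Pu=\tfrac14+O(\mu_0^4),\qquad v_i=O(\mu_0^4)\quad(i\le5),$$
and $\xi^0$ is as stated. So (C1) and (C2) hold. By (10), $\mu_0\le\|H(z^0)\|\le(1+2\omega)\mu_0$. With (7), this proves admissibility and the bounds on $\mu^+=\frac12\gamma^2\|H(z^0)\|^3$.

For $i\le4$ we have $F_i(x^0)=O(\mu_0^2)$. Hence (C3) holds and $B/u^2=4+o(1)$, so (11) gives the bounds on $u^+$. Also $\omega^{-2}h^2\xi_{\rm st}^2=\mu_0^2+O(\mu_0^5)$, so (16) gives $v_5^+=O(\mu_0^3)$.

In the first four rows, Lemma 1(ii) now applies with $\nu=O(\mu_0^2)$. It gives
$$A_i=2\bar a_i+c+O(\mu_0^2),\qquad w_i=1+\frac1{2\bar a_i^2}+O(\mu_0^2).$$
From $d^T\hat b=0$, $v^+=O(\mu_0^2)$ and (8), we get $Pu^+=\tau+O(\mu_0^2)$. Thus $\hat b_i=\mu_0^2y_i+O(\mu_0^4)$ for $i\le4$.

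In these rows the bracket in (13) is $O(\mu_0^4)$. So is $Q_i'(v)v^+$. Indeed, its part containing $\kappa$ is $O(\kappa\mu_0^3)$. Its other part is $-2\omega^{-2}(h\xi_{\rm st})(h^+\xi_{\rm st}^+)y_i$, and $\xi^+_{\rm st}=O(\mu_0)$ by Lemma 6(iii). The leading multiples of $y_i$ in $\hat b_i+Q_i(v)$ cancel, leaving
$$v_i^+=20P\kappa h^2\pi(\xi^0)(e_1-e_2)_i+O(\mu_0^4)\qquad(i\le4).$$
Since $20P\omega^2\le0.2$ and $|\pi(\xi^0)|\le1+o(1)$, this is at most $\mu^+/2$ in absolute value. ∎

**Theorem 1.** *For every rational $\gamma\in(0,1)$ there is $\bar\mu\in(0,1)$ with the following property. Let $\mu_0\in(0,\bar\mu)$ be rational, let $F$ be the corresponding map of Example 1 or 2, and let $\sigma,\delta\in(0,1)$ be arbitrary. Let $N\ge1$ be an integer and $\|x^0-\bar x(N)\|\le8^{-N}\mu_0^4$. Then $x^0$ is admissible, and Algorithm 2.1 behaves as follows.*

(i) *Every step is full, $H(z^k)\to0$, and for all $k\ge0$,*
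$$\|H(z^{k+1})\|\le2\|H(z^k)\|^2,\qquad \operatorname{dist}(x^k,S)\le2\|H(z^k)\|.$$

(ii) *$\|x^{k+1}-x^k\|\ge10^4$ for $1\le k\le k_N$.*

(iii) *If $N\notin\mathcal K$, then $\{x^k\}$ is bounded and does not converge. All its accumulation points are strictly complementary solutions.*

(iv) *If $N\in\mathcal K$, then $x^k\to x^*$ Q-quadratically in Example 1, and $\|x^k\|\to\infty$ in Example 2.*

*Proof.* We first record four numerical consequences of (11).

(a) If $z$ is off and $0.01\le u\le0.4$, then $0.9\le u^+\le2$.

(b) If $z$ is on and $0.9\le u\le2$, then $0.01\le u^+\le0.4$.

(c) If $z$ is on and $u\le2$, then $u^+\le u^2/10$.

(d) If $z$ is off and $u\ge0.01$, then $u^+\ge1.9u$.

Let $z^k$ be the sequence generated by full steps. We prove by induction that $z^k$ satisfies (C1)–(C3), that $h_k\le\frac12\mu_0^{k+1}$, and that $\xi^0,\dots,\xi^k$ satisfy (6). For $k\ge1$ we also prove
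$$\tfrac12\kappa h_k\le\mu_k\le2\omega^{-2}\kappa h_k, \tag{17}$$
and that $z^k$ obeys the following *schedule*. The point $z^1$ is off. For $k\ge2$:

- in Example 1, $z^k$ is on if $k$ is even or $k>k_N$, and off otherwise;
- in Example 2, $z^k$ is on if $k$ is even and $k\le k_N$, and off otherwise.

Lemma 7 gives the case $k=0$. Assume the assertions up to $k$.

*The program.* By Lemma 6(iii), $0<h_{k+1}\le2h_k^2\le\frac12\mu_0^{k+2}$. By Lemmas 4 and 6, the error $r^{k+1}=\xi^{k+1}-G(\xi^k)$ satisfies
$$r^{k+1}=O(\mu_0^{k+1}),\qquad r_I^{k+1}=O(\mu_0^{k+1}8^{k-N}).$$
For small $\mu_0$ this implies (6), uniformly in $k$ and $N$. Lemma 4 gives $\|\xi^{k+1}\|_\infty\le M$.

*The switch.* First let $k\ge1$. By (10) and (17), $0.99h_k\le\|H(z^k)\|\le1.01h_k\le\mu_0$. Hence
$$0.98\,\kappa h_k^2\le\mu_{k+1}\le1.03\,\kappa h_k^2,$$
which gives (17) at $k+1$. We have $\mu_k=O(\mu_0h_k)$, $h_k\le\mu_0^2$ and $\xi^k_{\rm st}=r^k_{\rm st}=O(\mu_0)$. So the remainder in (12) is $O(\mu_0^2h_k^2)=o(\mu_{k+1})$. Also
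$$F(x^{k+1})=v^{k+1}+O(h_k^4)=v^{k+1}+o(\mu_{k+1}). \tag{18}$$
Therefore, for some $\lambda\in[0.97,1.03]$,
$$\frac{F_i(x^{k+1})}{\mu_{k+1}}=20P\lambda\,\pi(\xi^k)(e_1-e_2)_i+o(1)\qquad(i\le4).$$
By Lemma 4, $\pi(\xi^k)$ is within $3\cdot10^{-5}$ of $1$ if the schedule requires $z^{k+1}$ to be on. Otherwise it is within $3\cdot10^{-5}$ of $0$. The definition of $B$ shows that $z^{k+1}$ obeys the schedule.

For $k=0$, Lemma 7 gives (17) at time $1$, and (18) remains valid. Hence $|F_i(x^1)|\le\mu_1$ for $i\le4$, and $z^1$ is off.

In both cases $v_i^{k+1}=O(\mu_0h_{k+1})$ for $i\le5$. So $z^{k+1}$ satisfies (C1) and the last three inequalities in (C3).

*The position.* By (11) and (C2) at time $k$,
$$u_{k+1}\ge\frac{\min\{u_k,1\}^2}{123}\ge325h_k^{1/2}\ge200h_{k+1}^{1/4},\qquad u_{k+1}\le4h_k^{-1/4}\le h_{k+1}^{-1/4}.$$
In Example 1, the bound $u_{k+1}\le2$ follows from $u_1\in[0.19,0.21]$, the schedule and (a)–(c). Thus (C2) holds at $k+1$. Now (10) and (17) give $\rho(z^{k+1})\le1.03\kappa h_{k+1}^2\le3h_{k+1}\mu_{k+1}$. This completes the induction.

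By (10), (17) and Lemma 6(iii),
$$\|H(z^{k+1})\|\le1.01h_{k+1}\le2\|H(z^k)\|^2.$$
Since $\|H(z^0)\|\le2\mu_0$, the right side is at most $\gamma\|H(z^k)\|$ for all $k$ when $\mu_0$ is small. So the line search accepts every full step, and our sequence is the one generated by Algorithm 2.1. By (C2), $\operatorname{dist}(x^k,S)=\|v^k\|\le1.001h_k$. This proves (i).

For $1\le k\le k_N+1$, the schedule and (a), (b) give $u_k\in[0.01,0.4]$ for odd $k$ and $u_k\in[0.9,2]$ for even $k$. Since $\|x^{k+1}-x^k\|\ge2P|u_{k+1}-u_k|$, we obtain (ii).

If $N\notin\mathcal K$, this alternation continues forever. Every accumulation point then has $v=0$ and $0.01\le u\le2$, so it is a solution with all components positive. This proves (iii).

Finally, let $N\in\mathcal K$. In Example 1 all late iterates are on, so $u_k\to0$ Q-quadratically by (c). The same holds for $\|x^k-x^*\|$, which lies between $2Pu_k$ and $(2P+1)u_k$. In Example 2 all iterates after $k_N$ are off, so $u_k\to\infty$ by (d). ∎

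**Corollary 1.** *Fix $\gamma,\mu_0,\sigma,\delta$ as in Theorem 1.*

(i) *For the map of Example 1, no algorithm decides from an admissible rational $x^0$ whether the iterates converge.*

(ii) *For the map of Example 2, no algorithm decides from an admissible rational $x^0$ whether the iterates are bounded.*

(iii) *In Example 1, for every computable function $g:\mathbb N\to\mathbb N$ there is an $N$ such that the run from $\bar x(N)$ converges, although $\|x^{k+1}-x^k\|\ge10^4$ for $1\le k\le g(N)$.*

*Statements (i) and (ii) remain true under the promise that the run satisfies Theorem 1(i).*

*Proof.* The point $\bar x(N)$ is rational and computable from $N$. By Theorem 1, an algorithm in (i) or (ii) would decide $\mathcal K$, contrary to Lemma 2. If (iii) failed, Theorem 1 would give $k_N<g(N)$ for all $N\in\mathcal K$. Running the machine for $g(N)$ steps would then decide $\mathcal K$. ∎

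**Remark.** Theorem 1 holds on balls of starting points. Thus, even for monotone polynomial maps, solvability alone does not suffice in [1, Theorem 4(ii)], and strict complementarity at all accumulation points cannot replace nonsingularity in [1, Theorem 5].

Three is the least degree of a monotone polynomial map on $\mathbb R^n$ that is not affine. Indeed, if $F$ is monotone and quadratic, the symmetric part of $F'$ is affine and positive semidefinite everywhere, hence constant. Then $\partial_j\partial_kF_i$ is symmetric in $j,k$ and skew in $i,j$, so it vanishes.

Our maps depend on $\gamma$ and $\mu_0$, and we have not estimated $\bar\mu$ or the fixed dimension $n$. We do not know whether Corollary 1 holds for affine maps, or for every rational $\mu_0\in(0,1)$.

## References

[1] C. Wu and Y. Zhao, One-step smoothing inexact Newton method for nonlinear complementarity problem with a $P_0$ function, *Bull. Belg. Math. Soc. Simon Stevin*, 2012, 19.

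[2] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Programming*, 2000, 87: 1–35.

[3] Z.H. Huang, Locating a maximally complementary solution of the monotone NCP by using non-interior-point smoothing algorithms, *Math. Meth. Oper. Res.*, 2005, 61: 41–55.

[4] Z.H. Huang, L. Qi and D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, *Math. Programming*, 2004, 99: 423–441.

[5] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999, 2020.

[6] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, 1998.

[7] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058, 2026.

[8] I.O. Shevchenko, J. Liu and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434, 2026.

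[9] Positivity is undecidable for polynomial maps, arXiv:2612.22225, 2026.

[10] J.H. Conway, FRACTRAN: a simple universal programming language for arithmetic, in *Open Problems in Communication and Computation*, Springer, 1987, 4–26.

[11] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[12] D.S. Graça, M.L. Campagnolo and J. Buescu, Computability with polynomial differential equations, *Adv. Appl. Math.*, 2008, 40: 330–349.
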